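# Influence Oracles for All Submodular Aggregation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An influence oracle stores a small sketch for each node of a graph and estimates the influence of a seed set from the sketches of its members. Such oracles are known when each node is credited only with its best seed. Cohen (2016) extended influence maximization to functions that aggregate the $\ell$ best seeds. We ask whether these functions also have oracles, and how the sketches must grow with $\ell$.

We show that they need not grow at all. Ordinary all-distances sketches with parameter $k$ give an unbiased estimate with relative standard deviation at most $1/\sqrt{2k-2}$ for every monotone submodular aggregation function, which may be specified with the query. This is the bound previously known for the maximum. We also prove exponential concentration, which extends to all monotone norms and to subadditive aggregation. For symmetric aggregation, the sketches of a seed set can be merged into one summary of polylogarithmic size.

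## I. Introduction

Graph-based influence measures how well a set $S$ of seed *items* serves a population of *elements*. The graph determines a *utility* $u_{ij}$ of item $i$ to element $j$, for example through reachability [19], distance [10, 15], or reverse rank [2]. The classic objective is $\sum_j\max_{i\in S}u_{ij}$. Cohen [7] studied the more general form

$$\mathrm{Inf}(S)=\sum_j F\big((u_{ij})_{i\in S}\big), \tag{1}$$

where the *aggregation function* $F$ is a submodular function of the $\ell$ largest values. She gave a greedy maximization algorithm whose cost is near-linear in the graph size and linear in $\ell$.

The other basic task is to answer *influence queries*. An *oracle* preprocesses the input into one sketch per item and later estimates $\mathrm{Inf}(S)$ from the sketches of the seeds alone. Oracles for max aggregation were given by Du et al. [15] and by Cohen, Delling, Pajor, and Werneck [9, 10]. The most general one [10, Theorem 4.1] uses all-distances sketches [4, 6], which have $O(k\log N)$ entries when there are $N$ elements. Its coefficient of variation (CV), the standard deviation divided by the mean, is at most $1/\sqrt{2k-2}$.

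Under max aggregation a seed set behaves like a single item, whose sketch can be assembled from the sketches of its members. This union sketch is inadequate for other functions. Let $F$ be the sum of the $\ell$ largest values. Suppose that $\ell$ seeds reach one common element and another seed reaches $\ell$ other elements. The common element carries half of the influence, but a size-$k$ sample of the union contains it with probability only $k/(\ell+1)$.

Estimators that use all entries of coordinated sketches were developed in [5, 12, 13]. In particular, the $L^*$ estimator of [5] applies to very general functions and is competitive with the best unbiased estimator. This leaves open whether *any* estimator has small relative error for (1). A sketch shows very little of its row of the utility matrix, and different seeds typically show different elements.

### Contribution and outline

We prove that the existing sketches, combined with the $L^*$ estimator as in [10], are an oracle for all submodular aggregation functions. The CV is at most $1/\sqrt{2k-2}$ (Theorem IV.1). This is the worst-case error of the same estimator on a single seed. The function need not be top-$\ell$, symmetric, or continuous, and it is not used in building the sketches.

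The reason is as follows. A seed hides element $j$ only if it has many other elements of at least the same utility. If the seeds that hide $j$ are jointly valuable to $j$, then submodularity forces those other elements to carry much more influence than was hidden.

A weaker property than submodularity suffices for concentration (Theorem IV.4). For relative error $\epsilon$ with probability $1-\delta$ we obtain the following.

| Monotone aggregation function | Sufficient parameter $k$ |
|---|---|
| any submodular function | $O(\epsilon^{-2}\log(1/\delta))$ |
| any norm | $O(\epsilon^{-2}\log(1/\delta))$ |
| any subadditive top-$\ell$ function | $O(\epsilon^{-2}\log(1/\delta)\log(2\ell))$ |

Without subadditivity, sketches of any kind may need $\Omega(N)$ bits, even for $\ell=2$ (Lemma II.2).

Section II defines the functions, Section III the oracle, and Section IV analyzes it. In Section V we obtain near-linear preprocessing for all the graph utilities of [7], and also for forward-rank utility, which that framework leaves out.

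In Section VI we merge the sketches of a seed set into a summary of polylogarithmic size. This gives a one-pass algorithm that reads key-value pairs and estimates the sum, over keys, of any symmetric submodular aggregate or symmetric norm of the key's values. Earlier sketches of this type treat functions of one number per key, namely its maximum [14] or its total [1, 11].

## II. Influence functions

There are $N$ elements, and utilities are finite and nonnegative. An *aggregation function* for a seed set $S$ is a map $F:\mathbb R_{\ge0}^S\to\mathbb R_{\ge0}$ that is nondecreasing in each coordinate and has $F(0)=0$. For $T\subseteq S$, let $x_T$ be the vector $x$ with the coordinates outside $T$ set to zero. We write

$$f_j(T)=F\big((u_{\cdot j})_T\big),\qquad w_j=f_j(S),\qquad I=\mathrm{Inf}(S)=\sum_j w_j,$$

and $f(A\mid B)=f(A\cup B)-f(B)$. We assume $I>0$, since otherwise all our estimates are zero.

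We call $F$ *submodular*, or *subadditive*, if the set function $f(T)=F(x_T)$ has that property for every $x$. For $\gamma\ge1$, we call $F$ *$\gamma$-fractionally subadditive* if each such $f$ is subadditive and satisfies

$$q\,f(U)\le\gamma\sum_a f(T_a) \tag{2}$$

whenever every member of $U$ lies in at least $q$ of the sets $T_1,T_2,\dots$. These properties are preserved when each coordinate is first passed through a nondecreasing map that fixes $0$. A decay function can therefore be treated as part of $F$.

The following facts are standard; see [17].

**Lemma II.1.** *Submodular aggregation functions and monotone norms are $1$-fractionally subadditive. A subadditive aggregation function that depends only on the multiset of the $\ell$ largest values is $(1+\ln\ell)$-fractionally subadditive.*

*Proof.* For submodular $f$, order $U$ and let $\delta_i$ be the marginal value of $i$ given the earlier members. Then $\sum_{i\in U}\delta_i=f(U)$ and $\sum_{i\in U\cap T_a}\delta_i\le f(T_a)$. Summing over $a$ gives (2). For a norm, use $q\,x_U\le\sum_a x_{T_a}$. In both cases subadditivity is (2) with $q=1$.

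In the last case we may replace $U$ by its $\ell$ largest members. The weights $1/q$ form a fractional cover of $U$ by the sets $T_a$, with costs $f(T_a)$. Some integral cover costs at most $1+\ln\ell$ times as much [3]. By subadditivity its cost is at least $f(U)$. ∎

The four conditions displayed in the definition in [7] are $F(\emptyset)=0$, $F(\{a\})=a$, dependence on the $\ell$ largest values, and monotonicity. They do not by themselves imply submodularity, and they do not suffice for an oracle. For a multiset $A$, let $A[c]$ be its $c$th largest value, or $0$ if there is none.

**Lemma II.2.** *Let $F(A)=A[1]+A[2]^2$. Suppose each item's sketch is computed from its own utilities and shared randomness. Estimating the influence of two seeds within relative error $1/2$, with probability $2/3$, requires sketches of $\Omega(N)$ bits.*

*Proof.* Give each seed utility $4N$ on a subset of the elements and $0$ elsewhere. The influence is at most $4N^2$ if the two subsets are disjoint and at least $16N^2$ otherwise. The sketches thus decide set disjointness, which requires $\Omega(N)$ bits of randomized communication [18]. ∎

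## III. Sketch access to utility values

### A. Sketches

Each item $i$ has a fixed ranking of the elements, possibly with ties. If $e$ is ranked at least as high as $j$, then $u_{ie}\ge u_{ij}$. The rankings are *strict* if there are no ties. Let $P_{ij}$ be the set of elements $e\ne j$ that $i$ ranks at least as high as $j$, and put

$$T_{ej}=\{i\in S: e\in P_{ij}\}.$$

Since all elements use the same monotone $F$,

$$f_j(T)\le f_e(T)\qquad\text{for all }T\subseteq T_{ej}. \tag{3}$$

Each element has an independent *hash* $r_j$, uniform in $(0,1)$. The hashes are almost surely distinct. Fix an integer $k\ge2$. The *threshold* $p_{ij}$ is the $k$th smallest hash in $P_{ij}$, or $1$ if $|P_{ij}|<k$. The *sketch* of $i$ is

$$\{(j,u_{ij},p_{ij}) : r_j<p_{ij}\}.$$

With strict rankings this is the all-distances sketch with its HIP thresholds [6]. Element $j$ is included with probability $\min\{1,k/(|P_{ij}|+1)\}$, so the expected size is at most $k(1+\ln N)$.

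Entries of zero utility never affect our estimate and need not be stored. If utilities are $0$ or $1$ and equal utilities are tied, we obtain the usual bottom-$k$ sketch, with at most $k$ entries.

### B. Influence queries

A query is a pair $(S,F)$ chosen independently of the hashes. We answer it using the *utility digests* of [7]. The digest of $j$ records the seeds inserted so far. Its operation `marg` returns the marginal value of another seed, and `update` inserts that seed.

```
Query(S, F):
    X ← 0; all digests are empty
    for each entry (j, u, p) in the sketch of a seed i,
            in non-increasing order of p:
        X ← X + digest[j].marg(i, u) / p
        digest[j].update(i, u)
    return X
```

The computation consists of one sort and two digest operations per entry. For each element, this is the $L^*$ estimator [5] conditioned on the other hashes.

For $t\in(0,1]$ define

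$$V_j(t)=\{i\in S:p_{ij}>t\},\qquad B_j(t)=\{i\in S:p_{ij}=t\},$$

$$D_j(t)=f_j\big(B_j(t)\mid V_j(t)\big),\qquad Y_j(t)=w_j-f_j(V_j(t))=\sum_{t'\le t}D_j(t').$$

Thus $V_j(t)$ is the set of seeds that would show $j$ if its hash were $t$, and $Y_j(t)$ is the value that would remain hidden. We write $Y_j(t^-)=Y_j(t)-D_j(t)$. None of these quantities depends on $r_j$. All sums over $t$ below have finitely many nonzero terms. The output is

$$X=\sum_jX_j,\qquad X_j=\sum_t\frac{\mathbf 1[r_j<t]}{t}\,D_j(t). \tag{4}$$

### C. Conditioning

The terms $X_j$ are dependent, because one element's hash affects the thresholds of others. We handle this with a conditioning argument familiar from priority and threshold sampling [16, 20].

A superscript $(e)$ marks a quantity recomputed with $r_e$ replaced by $0$. Thresholds remain positive because $k\ge2$. The sets $V_j(t)$ and $B_j(t)$ are determined by which hashes are below $t$ and which equal $t$. The replacement therefore does not change them when $r_e<t$.

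Consequently, let $\phi(t)$ be any expression determined by $t$ and these sets at $t$, nonzero for only finitely many $t$. Averaging over $r_e$ with the other hashes fixed gives

$$\mathbb E_{r_e}\sum_t\frac{\mathbf 1[r_e<t]}{t}\,\phi(t)=\sum_t\phi^{(e)}(t). \tag{5}$$

**Lemma III.1.** *For every aggregation function, $\mathbb E X_j=w_j$ and the $X_j$ are pairwise uncorrelated.*

*Proof.* Averaging (4) over $r_j$ gives $\sum_tD_j(t)=w_j$.

For $e\ne j$, expand $X_jX_e$ as a sum over pairs $(t,t')$, with $t$ indexing $X_j$. Consider the part with $t\le t'$. In its nonzero terms $r_j<t'$, so $D_e(t')=D_e^{(j)}(t')$. Averaging this part over $r_j$ gives

$$\sum_{t'}\frac{\mathbf 1[r_e<t']}{t'}\,Y_j(t')\,D_e^{(j)}(t').$$

Here $Y_j(t')$ may be replaced by $Y_j^{(e)}(t')$. Averaging over $r_e$ then gives $\sum_{t\le t'}D_j^{(e)}(t)D_e^{(j)}(t')$.

For the part with $t'<t$, average in the opposite order to obtain the same sum over $t'<t$. The two parts add up to $w_jw_e$. ∎

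## IV. Estimation quality

### A. Variance

**Theorem IV.1.** *Let $F$ be submodular. With strict rankings,*

$$\operatorname{Var}X\le\frac1{k-1}\sum_{j<e}w_jw_e\le\frac{\mathrm{Inf}(S)^2}{2k-2}.$$

*With arbitrary rankings, $\operatorname{Var}X_j\le w_j(I-w_j)/(k-1)$, and hence $\operatorname{Var}X\le \mathrm{Inf}(S)^2/(k-1)$.*

*Proof.* We charge the variance of each element to the elements that hide it. We then bound the total charge between any two elements.

Fix $j$, and omit it from $f_j,V_j,B_j,D_j,Y_j$ and $T_{ej}$. By (4),

$$\mathbb E_{r_j}X_j^2=\sum_{t,t'}\frac{D(t)D(t')}{\max\{t,t'\}}=\sum_t\frac{D(t)\,\big(Y(t^-)+Y(t)\big)}{t}.$$

The term $t=1$ equals $w_j^2-Y(1^-)^2\le w_j^2$. Therefore

$$\operatorname{Var}X_j\le\mathbb E\sum_{t<1}\frac{Y(t^-)D(t)+D(t)Y(t)}{t}. \tag{6}$$

*Two covers.* For $e\ne j$ and $t<1$, define

$$W_e(t)=\begin{cases}\{i\in T_e:p_{ie}>t\}&\text{for strict rankings,}\\ T_e&\text{otherwise.}\end{cases}$$

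This set does not depend on $r_e$.

Let $i\in S\setminus V(t)$. At least $k-1$ elements $e\in P_{ij}$ have $r_e<t$, and $i\in T_e$ for each of them. We claim that $i\in W_e(t)$ for at least $k-1$ of them. Only the strict case needs an argument. Take the $k-1$ of these elements that $i$ ranks highest. For each such $e$, the set $P_{ie}\subseteq P_{ij}$ contains at most $k-2$ hashes below $t$ and at most one equal to $t$. Hence $p_{ie}>t$, as claimed.

Apply (2), with $\gamma=1$, to the submodular function $f(\cdot\mid V(t))$. Taking $U=B(t)$ and then $U=S\setminus V(t)$ gives

$$(k-1)D(t)\le\sum_{e\ne j}\mathbf 1[r_e<t]\;f\big(T_e\cap B(t)\mid V(t)\big),$$

$$(k-1)Y(t)\le\sum_{e\ne j}\mathbf 1[r_e<t]\;f\big(W_e(t)\mid V(t)\big).$$

Use the first bound in the first product of (6), and the second bound in the second product. By (5),

$$(k-1)\operatorname{Var}X_j\le\sum_{e\ne j}\mathbb E\,C_{je}, \tag{7}$$

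where the charge is

$$C_{je}=\sum_{t<1}\Big[Y^{(e)}(t^-)\,f\big(T_e\cap B^{(e)}(t)\mid V^{(e)}(t)\big)+D^{(e)}(t)\,f\big(W_e(t)\mid V^{(e)}(t)\big)\Big].$$

*Telescoping.* Expand $Y^{(e)}(t^-)$ as a sum of values of $D^{(e)}$ and exchange the order of summation:

$$C_{je}\le\sum_{t<1}D^{(e)}(t)\Big[\sum_{t'>t}f\big(T_e\cap B^{(e)}(t')\mid V^{(e)}(t')\big)+f\big(W_e(t)\mid V^{(e)}(t)\big)\Big].$$

By submodularity, the bracket can only increase when every conditioning set is intersected with $T_e$. The inner sum then telescopes to $f(T_e\cap V^{(e)}(t))$.

Moreover, $T_e\cap V^{(e)}(t)\subseteq W_e(t)$. In the strict case this holds because $i\in T_e$ implies $P_{ie}\subseteq P_{ij}\setminus\{e\}$, so that $p_{ie}\ge p_{ij}^{(e)}$. The bracket is therefore at most $f(W_e(t))$. By (3),

$$C_{je}\le\sum_{t<1}D_j^{(e)}(t)\,f_e\big(W_e(t)\big). \tag{8}$$

In particular $C_{je}\le w_jw_e$. Together with (7) and Lemma III.1, this proves the statement for arbitrary rankings.

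*Pairing.* Suppose the rankings are strict. If $i\in T_e$ then $j\notin P_{ie}$, so $p_{ie}$ does not depend on $r_j$. Hence $W_e(t)\subseteq V_e^{(j)}(t)$. Since $f_e(V_e^{(j)}(t))=\sum_{t'>t}D_e^{(j)}(t')$, inequality (8) gives

$$C_{je}\le\sum_{t<t'}D_j^{(e)}(t)\,D_e^{(j)}(t').$$

By symmetry, $C_{ej}$ is at most the same sum taken over $t'<t$. Thus $C_{je}+C_{ej}\le w_jw_e$. Sum (7) over $j$ and apply Lemma III.1. ∎

Both constants are asymptotically tight for this estimator. Take one seed and $N$ elements with $w_j=1$. The reciprocal of the $k$th smallest of $c$ hashes has mean $c/(k-1)$. A strict ranking therefore has variance $\sum_{c=k}^{N-1}\big(\frac{c}{k-1}-1\big)\sim N^2/(2k-2)$. A fully tied ranking has variance $\sim N^2/(k-1)$.

### B. Concentration

We first show that, with high probability, no element hides much value at any threshold. The proof avoids a union bound over elements or seeds.

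**Lemma IV.2.** *Let $F$ be $\gamma$-fractionally subadditive and let $\beta=4\gamma I/k$. With probability at least $1-\exp(-k/(2\gamma))$,*

$$f_j\big(S\setminus V_j(t)\big)\le\beta t\qquad\text{for all }j\text{ and all }t\in(0,1).$$

*Proof.* Put $\kappa=k/\gamma$ and $a_e=\min\{1,w_e/\beta\}$, so that $\sum_ea_e\le\kappa/4$. Define

$$Z(t)=\sum_e\frac{a_e\,\mathbf 1[r_e<\max\{t,a_e\}]}{\max\{t,a_e\}}.$$

Suppose that $U=S\setminus V_j(t)$ has value $y=f_j(U)>\beta t$. By right continuity, we may assume that $t$ is not a hash. Every member of $U$ lies in at least $k$ of the sets $U\cap T_{ej}$ with $r_e<t$. By (3), $f_j(U\cap T_{ej})\le\min\{y,w_e\}$. Hence (2) gives

$$\kappa\le\sum_{e:\,r_e<t}\min\{1,w_e/y\}\le\sum_{e:\,r_e<t}\min\{1,a_e/t\}\le Z(t).$$

As $t$ decreases, $\mathbf 1[r_e<t]/t$ is a martingale. So $Z$ is a sum of independent stopped martingales. It is bounded, and its final value is $Z(0^+)=\sum_e\mathbf 1[r_e<a_e]$. Doob's inequality, applied to $\exp(Z)$, yields

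$$\Pr\Big[\sup_tZ(t)\ge\kappa\Big]\le\exp\Big(-\kappa+2\sum_ea_e\Big)\le\exp(-\kappa/2).\qquad∎$$

We next use a martingale form of Bernstein's inequality [21, Lemma 2.1]. Let $\mathcal M$ be a locally square-integrable martingale that starts at $0$, has jumps of absolute value at most $\beta$, and has predictable quadratic variation $\langle\mathcal M\rangle$. For $b,v>0$,

$$\Pr\big[\exists\sigma:\ |\mathcal M_\sigma|\ge b,\ \langle\mathcal M\rangle_\sigma\le v\big]\le2\exp\Big(-\frac{b^2}{2(v+\beta b)}\Big). \tag{9}$$

**Lemma IV.3.** *Let $F$ be any aggregation function, and let $\beta>0$ and $0<\epsilon\le1$. Let $\mathcal E$ be the event that $Y_j(t)\le\beta t$ for all $j$ and all $t\in(0,1)$. Then*

$$\Pr\big[\mathcal E\text{ and }|X-I|>\epsilon I\big]\le3\exp\Big(-\frac{\epsilon^2I}{26\beta}\Big).$$

*Proof.* Substituting $1/t=1+\int_t^1x^{-2}\,dx$ in (4) gives

$$X_j-w_j=\int_{r_j}^1\frac{Y_j(t)}{t^2}\,dt-\frac{Y_j(r_j)}{r_j}.$$

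Change time to $\sigma=-\ln t$. The variables $\xi_j=-\ln r_j$ are independent exponential clocks of rate $1$. With $h_j(\sigma)=Y_j(t)/t$,

$$X-I=\sum_j\Big(\int_0^{\xi_j}h_j(\sigma)\,d\sigma-h_j(\xi_j)\Big).$$

The value $h_j(\sigma)$ is determined by $\sigma$ and the set $\{e:\xi_e\ge\sigma\}$, so $h_j$ is predictable. Let $\bar h_j=\min\{h_j,\beta\}$. Then

$$\mathcal M_\sigma=\sum_j\Big(\int_0^{\min\{\sigma,\xi_j\}}\bar h_j-\bar h_j(\xi_j)\,\mathbf 1[\xi_j\le\sigma]\Big)$$

is a martingale with jumps of size at most $\beta$. On $\mathcal E$ its final value is $X-I$.

Put $\kappa=4I/\beta$ and $a_j=\min\{1,w_j/\beta\}$. Since $Y_j\le w_j$,

$$\langle\mathcal M\rangle_\infty=\sum_j\int_0^{\xi_j}\bar h_j^2\le\beta^2\sum_jQ_j,\qquad Q_j=\int_{r_j}^1\min\{1,a_j/t\}^2\,\frac{dt}t.$$

The $Q_j$ are independent. We have $Q_j\le a_j^2/(2r_j^2)$ if $r_j\ge a_j$, and $Q_j\le\frac12+\ln(a_j/r_j)$ otherwise. Using $\exp(x)-1\le2x$ on $[0,1]$,

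$$\mathbb E\exp(Q_j/2)-1\le\int_0^{a_j}\Big(\exp(\tfrac14)\sqrt{a_j/r}-1\Big)dr+\int_{a_j}^1\frac{a_j^2}{2r^2}\,dr\le3a_j.$$

As $\sum_ja_j\le\kappa/4$, Markov's inequality gives $\Pr[\sum_jQ_j>3\kappa]\le\exp(-3\kappa/4)$.

Now apply (9) with $v=3\kappa\beta^2$ and $b=\epsilon I=\epsilon\kappa\beta/4$. The probability in the lemma is at most

$$\exp(-3\kappa/4)+2\exp(-\epsilon^2\kappa/104)\le3\exp\big(-\epsilon^2I/(26\beta)\big).\qquad∎$$

**Theorem IV.4.** *Let $F$ be $\gamma$-fractionally subadditive. For arbitrary rankings and $0<\epsilon\le1$,*

$$\Pr\big[\,|X-\mathrm{Inf}(S)|>\epsilon\,\mathrm{Inf}(S)\big]\le4\exp\Big(-\frac{\epsilon^2k}{104\,\gamma}\Big).$$

*Proof.* Subadditivity gives $Y_j(t)\le f_j(S\setminus V_j(t))$. Combine Lemmas IV.2 and IV.3 with $\beta=4\gamma I/k$. ∎

Together with Lemma II.1, this proves the table in Section I.

## V. Graph-based utility

As in [7], the input is a collection of graph instances on a common set of $n$ nodes. Items are nodes and elements are node-instance pairs. Let $m$ be the total number of nodes and edges over all instances. The notation $\tilde O$ hides factors polylogarithmic in $m$.

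Since the sketches are the standard ones, known constructions apply. We make two observations.

First, it suffices to sketch each instance separately. Every entry of the overall sketch is an entry of the sketch of its own instance, so the overall sketch is obtained by merging and filtering.

Second, thresholds need no separate graph computation. For a strict ranking, the $k$ smallest hashes of $P_{ij}$ all appear in the sketch. With ties, the threshold of a stored entry can be read from the sketch with parameter $k+1$.

### A. Distance-based utility

Here $u_{ij}=\alpha(d_{ij})$ for a non-increasing $\alpha$. We rank by distance and break ties by element identifier. The sketches are computed in expected time $\tilde O(km)$ by pruned reverse Dijkstra searches, started in order of increasing hash [4, 6, 10].

### B. Reverse-rank and forward-rank utility

Following [2, 7], we define these utilities through approximate ranks. The approximations are computed first, independently of our hashes.

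For reverse rank, round the approximate ranks to powers of $1+\eta$, which leaves $O(\eta^{-1}\log n)$ levels. Item $i$ has level at most $a$ for element $j$ exactly when $d_{ji}\le\rho_j(a)$, for a radius $\rho_j(a)$ known from this preprocessing. Each item ranks elements by level, with ties. Its sketch is determined by the $k+1$ smallest hashes in each of the sets $\{j:d_{ji}\le\rho_j(a)\}$.

For a fixed $a$, attach a new source to each $j$ by an edge of length $\rho-\rho_j(a)$, where $\rho$ bounds all radii. The set in question consists of the sources within distance $\rho$ of $i$. One distance-sketch computation per level therefore suffices, for a total of $\tilde O(km/\eta)$.

For forward rank, the utility decreases with the approximate rank of $j$ as seen from $i$. Within an instance, this rank is a nondecreasing function of $d_{ij}$. We use the distance sketches of the instances and merge them in order of approximate rank.

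### C. Reach and survival threshold utility

For reachability we use bottom-$k$ sketches, with at most $k$ entries per item [4, 9]. For survival thresholds, capped at a finite value, we rank by threshold and keep ties. The sketches are computed by the pruned searches of [8]. Both constructions take expected time $\tilde O(km)$.

**Corollary V.1.** *For each utility above, with $\eta$ fixed, there is an oracle with expected preprocessing time $\tilde O(km)$ and $O(k\log N)$ expected entries per item. A query specifies $S$, the decay function, and the aggregation function. It takes one sort and $O(|S|\,k\log N)$ expected digest operations, and has the guarantees of Theorems IV.1 and IV.4.*

## VI. Mergeable summaries

A query reads one sketch per seed. We now replace these sketches by a single small summary. Call $F$ *symmetric* if it is defined on multisets of every size and depends only on their nonzero values.

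In this section, all rankings are by utility, with ties broken by element identifier. The hash function is fully random and shared. Let $M\ge2$ be a known upper bound on $N$ and $|S|$.

**Theorem VI.1.** *There is a summary of $S$, computable from the sketches of its members, with the following properties.*

1. *It has $O(\epsilon^{-8}\log^6M)$ entries in expectation.*
2. *The summaries of two disjoint seed sets determine the summary of their union.*
3. *For each symmetric $1$-fractionally subadditive $F$, given at query time, it estimates $\mathrm{Inf}(S)$ within relative error $2\epsilon$ with probability at least $2/3$.*

A key-value pair $(j,u)$ can be viewed as an item whose only nonzero utility is $u$, to element $j$. This gives the one-pass algorithm mentioned in Section I. We have not optimized the exponents.

*Proof.* We replace the seeds by a few *virtual items*, each the maximum of a random group of seeds. We then approximate $F$ by a function $G$ of the virtual utilities. This function need not be subadditive, but an additive function bounds its hidden value, and that suffices for Lemma IV.3.

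*The summary.* Assume that $q=1/\epsilon\ge2$ is an integer, and let $\lambda=1+\epsilon/4$. For $c=1,\dots,M$, put $c^+=c+\lfloor\epsilon c\rfloor$. Let $x(c)$ be the largest integer power of $\lambda$ that is at most $c^+/\lambda$. Since $c^+\ge(1+\epsilon)(c-1)$ and $\lambda^3\le1+\epsilon$,

$$\lambda(c-1)\le x(c)\le c^+/\lambda. \tag{10}$$

Only $O(\epsilon^{-1}\log M)$ scales $x$ occur. Let $d_x$ be the number of indices $c$ with $x(c)=x$. All these indices are below $\lambda^2x$, so $d_x\le2x$.

For each scale $x$, create an odd number $\Theta(\epsilon^{-2}\log M)$ of virtual items $(x,z)$. Their total number is $R=O(\epsilon^{-3}\log^2M)$. Each seed joins $(x,z)$ independently with probability $1-2^{-1/x}\le1/x$. The utility of a virtual item to $j$ is the largest utility of its members, or $0$ if it has none. The summary consists of the $R$ sketches of the virtual items, with $k=\Theta(\epsilon^{-2}R\log M)$. This gives property 1.

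*Merging.* Let the row $v$ be the maximum of several rows, and let $v'\le v$ be the maximum of their stored entries. We recall why $v$ and $v'$ have the same sketch.

An entry of the sketch of $v$ is stored by any row that attains it, because its predecessors in that row are also predecessors in $v$. It therefore has the same value in $v'$, gains no predecessors, and is in the sketch of $v'$. Any other element has at least $k$ predecessors in $v$ with smaller hashes. The first $k$ of them are in the sketch of $v$, so they still precede it in $v'$. Thus the sketch of $v$ can be computed from the sketches of the rows. This constructs the summary and gives property 2.

*Approximating $F$.* For a vector $y$ of virtual utilities, let $\mu_x$ be the median of $y_{x,z}$ over $z$. Write $d\times a$ for the multiset of $d$ copies of $a$, and define

$$G(y)=F\Big(\biguplus_x d_x\times\mu_x\Big),\qquad G'(y)=\sum_{x,z}F(d_x\times y_{x,z}).$$

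Both are aggregation functions on the virtual items. The function $G'$ is additive, and hence submodular. Let $I_G$ and $I_{G'}$ be the corresponding influences of the set of all virtual items. We answer the query by running `Query` on this set with the function $G$.

Fix an element, and let $A$ be its multiset of seed utilities. For $x=x(c)$, inequality (10) gives

$$\Pr\big[y_{x,z}>A[c]\big]\le1-2^{-1/\lambda},\qquad\Pr\big[y_{x,z}<A[c^+]\big]\le2^{-\lambda}.$$

Both bounds are $\frac12-\Omega(\epsilon)$. By Hoeffding's inequality and a union bound, with probability at least $0.9$,

$$A[c^+]\le\mu_{x(c)}\le A[c]\qquad\text{for all elements and all }c\le M. \tag{11}$$

Assume (11). Then $G(y)\le F(A)$. For a lower bound, let $A_b$ be obtained from the sorted list $A$ by deleting the positions congruent to $b$ modulo $q$. If the $c$th remaining position is $p$, then $p\ge c+\lfloor p/q\rfloor\ge c^+$. Hence $G(y)\ge F(A_b)$ for every $b$. Each position remains in $q-1$ of the $q$ multisets $A_b$, so (2) gives $G(y)\ge(1-\epsilon)F(A)$. Summing over elements,

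$$(1-\epsilon)I\le I_G\le I. \tag{12}$$

*Bounding the hidden value.* Let $T$ be a set of virtual items. If zeroing the coordinates outside $T$ changes the median $\mu_x$, then one of the zeroed coordinates of scale $x$ is at least $\mu_x$. By subadditivity and monotonicity of $F$,

$$G(y)-G(y_T)\le\sum_{x:\ \mu_x\text{ changes}}F(d_x\times\mu_x)\le G'(y_{T^c}). \tag{13}$$

Next we bound $I_{G'}$. The probability that position $p$ of $A$ is the first to join $(x,z)$ is at most $1/x$. In that case $y_{x,z}=A[p]$, and

$$F(d_x\times A[p])\le\lceil d_x/p\rceil\,F(p\times A[p])\le(1+d_x/p)\,F(A).$$

Since $d_x\le2x$, it follows that $\mathbb E\,F(d_x\times y_{x,z})\le(3+2\ln M)F(A)$. By Markov's inequality, with probability at least $0.9$,

$$I_{G'}\le10R\,(3+2\ln M)\,I. \tag{14}$$

Fix memberships that satisfy (12) and (14). They are independent of the hashes. Apply Lemma IV.2 to $G'$, with $\beta=4I_{G'}/k$. By (13), the event $\mathcal E$ of Lemma IV.3 then holds for $G$, except with probability $\exp(-k/2)$. Hence

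$$\Pr\big[\,|X-I_G|>\epsilon I_G\big]\le\exp(-k/2)+3\exp\Big(-\frac{\epsilon^2k\,I_G}{104\,I_{G'}}\Big).$$

By (12) and (14), this is at most $0.1$ for a suitable $k=\Theta(\epsilon^{-2}R\log M)$. Altogether, $(1-\epsilon)^2I\le X\le(1+\epsilon)I$ with probability at least $0.7$. This gives property 3. ∎
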